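# Kernel-Free Dependence Measures of Bounded Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which kernel-free dependence measures can be obtained from statistics that combine at most $k$ observed pairs at a time, with weights depending arbitrarily on the two marginal samples. The normalized kernel statistic of Fukumizu, Gretton, Sun and Schölkopf has $k=2$. We consider all laws with given nonatomic marginals whose density ratio is bounded away from zero and stays below $M$, and we require only that the statistics converge in probability under these laws. For $k=2$, the mean square contingency is the only kernel-free limit, up to an affine map. Moreover, every $L^1$-continuous kernel-free measure determined by finitely many limits with $k=2$ is a function of the mean square contingency. We give the corresponding classification for every $k$. For $M\ge2$, the smallest worst-case error with which finitely many such limits determine the mutual information is of order $\log(1+M/k^2)$.

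## 1 Introduction

Many dependence statistics are computed by building one matrix from the sample of $X$ and another from the sample of $Y$, and taking the trace of their product. The form goes back to Daniels [6]. It includes the classical rank correlations, HSIC, distance covariance and Chatterjee's coefficient [5]. The population values of these statistics depend on a kernel, a metric or an ordering.

Fukumizu et al. [10] found a trace statistic for which this dependence disappears in the limit. Their $\hat I_n^{NOCCO}=\mathrm{Tr}[R_YR_X]$, built from regularized, normalized Gram matrices, converges to the mean square contingency. They asked whether kernels can also estimate other classical measures, in particular the mutual information.

In this paper, we find how far this construction can be taken. We allow arbitrary matrices, arrays of any fixed order $k$, and arbitrary functions of finitely many of the resulting limits. We work on the laws with fixed nonatomic marginals and density ratio bounded away from $0$ and below $M$. The kernel-free limits turn out to be the affine combinations of finitely many explicit integrals. Our main theorem concerns two laws that share these integrals: after recoding and an arbitrarily small perturbation, they give *exactly* the same value to each measure in any prescribed finite list of limits. For $k=2$, it follows that the statistic of [10] alone determines every $L^1$-continuous kernel-free measure as well, in the worst case, as any finite collection of competitors. We also compute the resulting error for the mutual information.

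Earlier work relates dependence measures to polynomials through exact unbiasedness at a fixed sample size on a finite alphabet [17, 13, 1]. That setting excludes regularized and data-normalized statistics. Here the polynomial structure has to be derived from convergence in probability. Invariant polynomials on graphons were classified by Diao et al. [7], and the classification in Theorem 3 is a bipartite counterpart of theirs. The main result, Theorem 5, needs no invariance of the measures in the list and no regularity of the function combining them. The final computation uses the moment matching method familiar from entropy estimation [11, 19].

## 2 Measuring dependence with bounded degree

A nonatomic probability on a standard Borel space is isomorphic to Lebesgue measure. We therefore take $X$ and $Y$ uniform on $[0,1]$, so that the joint density $r$ equals the ratio $p_{XY}/(p_Xp_Y)$. Write $L^\infty=L^\infty([0,1]^2)$, and let $\mathcal E$ be the range of the centering projection
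$$\Pi v=v-\textstyle\int v\,dx-\int v\,dy+\iint v .$$
Fix $1<M<\infty$. Throughout, $r$ belongs to the convex set $\mathcal R_M$ defined by

(A-1) $\qquad r-1\in\mathcal E,\qquad \operatorname{ess\,inf}r>0,\qquad \operatorname{ess\,sup}r<M.$

A lower bound on $\mathcal R_M$ holds in every larger model. A *step function* is one that is constant on the cells of a regular grid. Averaging over cells shows that step functions are $L^1$-dense in $\mathcal R_M$.

### 2.1 Statistics of bounded degree

Let $W_i=(X_i,Y_i)$, $i\le n$, be i.i.d., with empirical marginals $\hat P_X$ and $\hat P_Y$. For $k\ge1$, a statistic has *degree at most $k$* if, almost surely,
$$T_n=\sum_{i_1,\dots,i_k=1}^n h_n\big(W_{i_1},\dots,W_{i_k};\hat P_X,\hat P_Y\big). \tag{1}$$
The measurable function $h_n$ is arbitrary, and may also depend on an independent random seed. Let $\mathcal D_k$ be the set of functions $\Phi:\mathcal R_M\to\mathbb R$ such that some sequence (1) converges in probability to $\Phi(r)$ under every $r\in\mathcal R_M$.

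The trace statistics of Section 1 have degree at most two. This remains true if the kernels and regularization constants are selected from the marginal samples, as in the median heuristic. By [10, Theorems 4 and 5], with Gaussian kernels and regularization satisfying $\varepsilon_n\to0$ and $n\varepsilon_n^3\to\infty$, the limit of $\hat I_n^{NOCCO}$ is the mean square contingency
$$\chi^2(r)=\iint(r-1)^2 .$$

A *recoding* of $r$ is $r^\sigma(x,y)=r(\sigma_1x,\sigma_2y)$, where $\sigma_1,\sigma_2$ are invertible measure-preserving maps. We call $D$ *kernel-free* if $D(r^\sigma)=D(r)$ for all recodings. The reason for the name is that recoding a variable amounts to composing its kernel with a bijection, which preserves the denseness assumptions of [10]. A criterion that has the same value for all kernels satisfying those assumptions is thus kernel-free in our sense. We put
$$d(r,r')=\inf_\sigma\|r^\sigma-r'\|_1 .$$

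### 2.2 Polynomial form of the limits

Since $h_n$ is unrestricted, $E[T_n]$ need not exist. If it exists, it need not have bounded degree in $r$. We will instead compare different pairings of the same two marginal samples.

This requires a lower bound on the likelihood ratio of the broken sample problem, whose second moment is studied in [4, 12]. We give a direct proof by matrix scaling, a standard way to estimate permanents [14].

**Lemma 1.** *Let $r\in\mathcal R_M$, and let $X_1,Y_1,X_2,Y_2,\dots$ be independent and uniform. Put $L_0=1$ and*
$$L_m=\frac1{m!}\sum_{\pi}\prod_{i=1}^m r(X_i,Y_{\pi(i)}),$$
*where the sum is over permutations. Then $\sup_m\Pr(L_m<\varepsilon)\to0$ as $\varepsilon\to0$.*

*Proof.* Let $\delta=\operatorname{ess\,inf}r$. Since $L_m\ge\delta^m$, only large $m$ matter. Let the row means, column means and overall mean of $A_{ij}=r(X_i,Y_j)$ be $1+a_i$, $1+b_j$ and $1+c$. The variables $A_{ij}-1$ are orthogonal, so $Ea_i^2,Eb_j^2\le M^2/m$ and $Ec^2\le M^2/m^2$.

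All row and column means of $H_{ij}=A_{ij}-a_i-b_j+c$ equal one. By Hoeffding's inequality and a union bound, $H$ is positive with probability tending to one. We work on this event.

By Sinkhorn's theorem [18], $A_{ij}=e^{\alpha_i+\beta_j}S_{ij}$ for a positive matrix $S$ with row and column means one. The permanent of such a matrix is at least $m!$, by the van der Waerden inequality [9]. Using $\sum H_{ij}\log(H_{ij}/S_{ij})\ge0$ and then $\log z\ge1-1/z$, we obtain
$$\begin{aligned}\log L_m&\ge\sum_i\alpha_i+\sum_j\beta_j=\frac1m\sum_{i,j}H_{ij}\log\frac{A_{ij}}{S_{ij}}\ge\frac1m\sum_{i,j}H_{ij}\log\frac{A_{ij}}{H_{ij}}\\&\ge mc-\frac1m\sum_{i,j}\frac{(H_{ij}-A_{ij})^2}{A_{ij}}\ge mc-\frac3\delta\Big(\sum_ia_i^2+\sum_jb_j^2+mc^2\Big).\end{aligned}$$
The expected absolute value of the last expression is bounded uniformly in $m$. $\square$

A *bounded polynomial* of degree at most $k$ is a map $p(v)=\sum_{j=0}^kB_j(v,\dots,v)$, where each $B_j$ is a bounded $j$-linear map on $L^\infty$.

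**Theorem 2.** *Every $\Phi\in\mathcal D_k$ is $L^1$-continuous on $\mathcal R_M$. It has the form $\Phi(1+u)=p(u)$, where $p=p\circ\Pi$ is a bounded polynomial of degree at most $k$.*

*Proof. Step 1: finite differences.* This step adapts the polynomial method of [15]. Fix $r_0,r_1\in\mathcal R_M$ and put $r_t=(1-t)r_0+tr_1$.

Draw all $X_i$ and $Y_i$ independently and uniformly. Assign each index independently to one of $k+1$ equally likely blocks. For each block $b$ and each $e\in\{0,1\}$, draw a permutation $\pi_{b,e}$ of the block with probability proportional to $\prod_i r_e(X_i,Y_{\pi(i)})$. Summing over permutations shows that, given the blocks, the pairs $(X_i,Y_{\pi_{b,e}(i)})$ have density
$$\prod_ir_e(x_i,y_i)\big/L_{b,e}.$$
Here $L_{b,e}$ is the quantity of Lemma 1 for this block and $r_e$. It is unchanged by re-pairing within the block.

For $\omega\in\{0,1\}^{k+1}$, let $W^\omega$ be the sample that uses $\pi_{b,\omega_b}$ in block $b$. Put $L^\omega=\prod_bL_{b,\omega_b}$. Let $Q^\omega$ be the law under which the blocks are drawn as above and the pairs are then independent, with density $r_{\omega_b}$ in block $b$. For every event $A$,
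$$\Pr(W^\omega\in A)\le\Pr(L^\omega<\varepsilon)+Q^\omega(A)/\varepsilon .$$
Under $Q^\omega$, once the block labels are dropped, the pairs are i.i.d. with density $r_{|\omega|/(k+1)}$. Lemma 1 therefore gives $T_n(W^\omega)\to\Phi(r_{|\omega|/(k+1)})$ in probability.

All the samples $W^\omega$ have the same empirical marginals, and we give them the same seed. Each summand of (1) then depends on at most $k$ coordinates of $\omega$. Hence $\sum_\omega(-1)^{|\omega|}T_n(W^\omega)=0$, and in the limit
$$\sum_{j=0}^{k+1}(-1)^j\binom{k+1}j\Phi(r_{j/(k+1)})=0. \tag{2}$$

*Step 2: segments.* The function $\Phi$ is the pointwise limit of the $L^1$-continuous functions $r\mapsto\tan E_r[\arctan T_n]$. By Baire's theorem, a pointwise limit of continuous functions on a complete metric space has a point of continuity. So $f(t)=\Phi(r_t)$ is bounded on some interval.

Applying (2) to subsegments shows that $f$ agrees with a polynomial of degree at most $k$ on each arithmetic progression in $[0,1]$. The same then holds on each set $(a+h\mathbb Q)\cap[0,1]$ with $h\ne0$. These polynomials have a common bound on an interval, and hence a common Lipschitz constant on $[0,1]$. Any two points lie in one such set. Thus $f$ is continuous, and is a polynomial of degree at most $k$.

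*Step 3: multilinear forms.* On a finite-dimensional subspace of $\mathcal E$, interpolation in each coordinate shows that $\Phi(1+u)$ is a polynomial near $0$. By Step 2 along rays, this polynomial has degree at most $k$ and represents $\Phi(1+u)$ whenever $1+u\in\mathcal R_M$. These polynomials are compatible across subspaces and define $p$ on $\mathcal E$. Extend it by $p=p\circ\Pi$, and polarize its homogeneous parts to obtain multilinear forms $B_j$.

Let $\mathbb B$ be the closed unit ball of $L^\infty$, which is complete in the $L^1$ metric. For $v_1,\dots,v_j\in\mathbb B$, the value $B_j(v_1,\dots,v_j)$ is a fixed linear combination of values $\Phi(1+\Pi\sum c_iv_i)$ with fixed small $c_i$. Freeze all arguments but one. By Baire's theorem, the resulting linear functional $\psi$ has a point of continuity $v_0$ on $\mathbb B$.

For $v\in\mathbb B$, write $v=v'-v''$, where $v'=v\mathbf 1_{\{vv_0\le0\}}$ and $v''=-v\mathbf 1_{\{vv_0>0\}}$. Both $v_0+v'$ and $v_0+v''$ lie in $\mathbb B$. Hence $\psi(v)\to0$ as $\|v\|_1\to0$ in $\mathbb B$. By the Radon–Nikodym theorem, $\psi$ is integration against an $L^1$ function. The uniform boundedness principle now shows that $B_j$ is bounded.

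Finally, we show by induction on $j$ that such a $j$-linear form $B$ is continuous along bounded sequences $v_i^{(m)}\to v_i$ converging in $L^1$. By the induction hypothesis, the functionals $B(\cdot,v_2^{(m)},\dots,v_j^{(m)})$ converge pointwise on $L^\infty$ to $B(\cdot,v_2,\dots,v_j)$. By the Vitali–Hahn–Saks theorem their densities are uniformly integrable. Their values at $v_1^{(m)}-v_1$ therefore tend to zero, which completes the induction. $\square$

### 2.3 Integral expression of the kernel-free limits

For a bipartite multigraph $F$ with designated left and right vertices, define
$$t(F,r)=\int\prod_{(i,j)\in E(F)}\big(r(x_i,y_j)-1\big)\prod_i dx_i\prod_j dy_j .$$
On $\mathcal R_M$, this is kernel-free and Lipschitz in $L^1$. It vanishes if $F$ has a vertex of degree one.

Let $t_k(r)$ be the finite vector of these integrals over all nonempty $F$ with at most $k$ edges and all degrees at least two. Thus $t_1$ is empty, and
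$$t_2=\chi^2,\qquad t_3=\Big(\chi^2,\ \iint(r-1)^3\Big).$$

We will use a random approximate recoding. Take independent uniform *labels* $a_1,\dots,a_N,b_1,\dots,b_N$ and deterministic *weights* $z\in[0,1]^{2N}$. For $u=r-1$, define a step function on the $N\times N$ grid by
$$S_zu=z_i\,z_{N+j}\,u(a_i,b_j)\quad\text{on cell }(i,j).$$
This construction has two properties.

First, let $p$ be a bounded polynomial of degree at most $k$. Expanding $p$ into monomials in the cell values gives
$$E\,p(S_zu)=\Lambda_z(t_k(r)), \tag{3}$$
where the affine map $\Lambda_z$ does not depend on $r$.

Second, suppose that $r\in\mathcal R_M$ is a step function and that only $o(N)$ weights differ from one. Then, as $N\to\infty$,
$$\Pr(1+\Pi S_zu\in\mathcal R_M)\to1,\qquad d(1+\Pi S_zu,\,r)\to0\ \text{ in probability}. \tag{4}$$
Indeed, $u$ has finitely many types of rows and columns, each with mean zero. The law of large numbers gives $\|S_zu-\Pi S_zu\|_\infty\to0$. The first assertion follows because $S_zu$ takes values in $[\min u,\max u]$. The second follows by sorting the rows and columns according to their labels.

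**Theorem 3.** *The kernel-free members of $\mathcal D_k$ are exactly the affine functions of $t_k$ on $\mathcal R_M$. In particular, those of $\mathcal D_2$ are the functions $a+b\chi^2$.*

*Proof.* Let $\Phi\in\mathcal D_k$ be kernel-free, let $p$ be as in Theorem 2, and set all weights to one. If $r$ is a step function, then (4), invariance and continuity give $p(S_zu)\to\Phi(r)$ in probability. By bounded convergence and (3), $\Phi$ is a pointwise limit of affine functions of $t_k$ on the step functions. It is therefore affine in $t_k$ there, and by continuity on all of $\mathcal R_M$.

Conversely, let $\hat r$ be the histogram with $\lceil\log n\rceil$ bins per axis. It is an average of functions of single pairs, so $t(F,\hat r)$ has degree at most $|E(F)|$. We have $\|\hat r-E\hat r\|_\infty\to0$ in probability, and $E\hat r\to r$ boundedly in $L^1$. Hence $t(F,\hat r)\to t(F,r)$. $\square$

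The converse does not require the marginals to be known. For real variables with continuous marginals, one may form the histogram from normalized ranks. This preserves the degree and changes $\hat r$ uniformly by $O_P(n^{-1/2}\log^2n)$.

### 2.4 Combining several measures

Theorem 3 leaves open the possibility that a nonlinear combination of several kernel-dependent limits is a new kernel-free measure. To exclude this, we need $p(S_zu)$ to concentrate around its mean (3).

A few rows or columns may have a large influence on $p$, and removing them may make others influential. We therefore choose all the weights at once, by a fixed point argument. The influence estimate is in the spirit of those for bounded polynomials on the discrete cube [3, 8].

**Lemma 4.** *Let $p=p\circ\Pi$ be a bounded polynomial of degree at most $k$ with values in a Euclidean space. Suppose $r_\ell,r'_\ell\in\mathcal R_M$ satisfy $t_k(r_\ell)-t_k(r'_\ell)\to0$. Then there are $1+w_\ell,\ 1+w'_\ell\in\mathcal R_M$ such that*
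$$d(1+w_\ell,r_\ell)\to0,\qquad d(1+w'_\ell,r'_\ell)\to0,\qquad p(w_\ell)-p(w'_\ell)\to0 .$$

*Proof.* By approximation, we may assume that for each $\ell$ the functions $r_\ell,r'_\ell$ are step functions on a common grid.

All the maps $\Lambda_z$ are bounded on $t_k(\mathcal R_M)$ by $\sup_{\|v\|_\infty\le M}|p(v)|$. Evaluating them on a maximal affinely independent subset of $t_k(\mathcal R_M)$ shows that they have a common Lipschitz constant on this set. Thus
$$\sup_{N,z}\big|\Lambda_z(t_k(r_\ell))-\Lambda_z(t_k(r'_\ell))\big|\to0. \tag{5}$$

Fix $\ell$, and put $u=r_\ell-1$ and $u'=r'_\ell-1$, on a grid of size $m$. Constants $C$ below do not depend on $N$, $z$ or $\eta$. Let $f$ be a coordinate of $(p(S_zu),p(S_zu'))$. Let $\Delta_if$ be its change when the $i$th of the $2N$ labels is replaced by an independent copy. We claim that
$$\sum_{i=1}^{2N}|\Delta_if|\le C. \tag{6}$$

To see this, fix all labels and their copies. Replacing the label of row $i$ adds to the argument of $p$ a function $h_i$ supported on that row, with $\|h_i\|_\infty\le2M$. Taylor expansion gives $\Delta_if=\sum_{j=1}^kA_j(h_i,\dots,h_i)$, where the multilinear forms $A_j$ have norm at most $C$ and do not depend on $i$. For any signs $\zeta_i$, and independent random signs $\epsilon_i^1,\dots,\epsilon_i^{j-1}$,
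$$\sum_i\zeta_iA_j(h_i,\dots,h_i)=E_\epsilon A_j\Big(\sum_i\epsilon_i^1h_i,\dots,\sum_i\epsilon_i^{j-1}h_i,\ \sum_i\zeta_i\epsilon_i^1\cdots\epsilon_i^{j-1}h_i\Big).$$
The $h_i$ have disjoint supports, so each argument on the right has norm at most $2M$. The columns are treated in the same way, and (6) follows.

We now use a standard consequence of hypercontractivity [16, Chapter 10]. Consider independent variables uniform on $\{1,\dots,m\}$. If $g$ is a sum of functions each depending on at most $2k$ of them, then $\|g\|_2\le C(m,k)\|g\|_1$. This applies to $\Delta_if$, since a label matters only through its cell. Put
$$J_i(z)=\sum_f\|\Delta_if\|_2 .$$
Then $J_i$ is continuous, it vanishes when $z_i=0$, and (6) gives $\sum_iJ_i(z)\le C$.

Given $\eta>0$, take a continuous $\theta:[0,\infty)\to[0,1]$ that equals one on $[0,\eta]$ and zero on $[2\eta,\infty)$. Brouwer's theorem gives $z\in[0,1]^{2N}$ with
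$$z_i=\theta(J_i(z))\quad\text{for all }i.$$
If $J_i(z)\ge2\eta$, then $z_i=0$ and so $J_i(z)=0$, which is a contradiction. Hence all $J_i(z)<2\eta$, and the Efron–Stein inequality gives
$$\operatorname{Var}f\le\tfrac12\sum_iJ_i(z)^2\le C\eta .$$
Moreover, $z_i\ne1$ implies $J_i(z)>\eta$. This happens for at most $C/\eta$ indices, so (4) applies.

Choose $\eta$ small and then $N$ large. By Chebyshev's inequality and (4), there is a choice of labels for which $w_\ell=\Pi S_zu$ satisfies
$$1+w_\ell\in\mathcal R_M,\qquad d(1+w_\ell,r_\ell)<1/\ell,\qquad |p(w_\ell)-\Lambda_z(t_k(r_\ell))|<1/\ell,$$
and $w'_\ell=\Pi S_zu'$ satisfies the same conditions with $r'_\ell$. The lemma follows from (5). $\square$

Approximate agreement would leave room for discontinuous combinations, such as ratios of small quantities. The main theorem gives exact agreement.

**Theorem 5.** *Let $\Phi=(\Phi_1,\dots,\Phi_s)$ with each $\Phi_j\in\mathcal D_k$, and let $\eta>0$. Suppose $r_\ell,r'_\ell\in\mathcal R_M$ satisfy $t_k(r_\ell)-t_k(r'_\ell)\to0$. Then for infinitely many $\ell$ there are $\rho,\rho'\in\mathcal R_M$ with*
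$$d(\rho,r_\ell)<\eta,\qquad d(\rho',r'_\ell)<\eta,\qquad\Phi(\rho)=\Phi(\rho').$$

*Proof.* We may assume $\eta<1$. Write $\Phi(1+u)=p(u)$ as in Theorem 2.

For a finite-dimensional subspace $V\subset\mathcal E$, the polynomials $P$ such that $P\circ p$ vanishes on $V$ form a prime ideal of $\mathbb R[y_1,\dots,y_s]$. This ideal decreases as $V$ grows, and a chain of prime ideals has at most $s+1$ members. We can therefore fix $V$ so that every polynomial relation among the $p_j$ on $V$ holds on all of $\mathcal E$.

Renumber so that $\bar p=(p_1,\dots,p_\tau)$ is a maximal algebraically independent subfamily on $V$. If $\tau=0$, each $p_j$ takes finitely many values on $\mathcal E$. It is then constant, and there is nothing to prove. Otherwise, for each $j>\tau$ there is a relation
$$P_j(\bar p,p_j)=0\quad\text{on }\mathcal E, \tag{7}$$
whose leading coefficient $c_j(y_1,\dots,y_\tau)$ in the last variable is a nonzero polynomial. By the Jacobian criterion for algebraic independence, some $\tau\times\tau$ minor of the Jacobian of $\bar p|_V$ is also a nonzero polynomial.

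For a polynomial map $\Psi:V\to\mathbb R^s$, let $\bar\Psi$ denote its first $\tau$ coordinates. Let $G[\Psi]$ be the same Jacobian minor for $\bar\Psi$, multiplied by $\prod_{j>\tau}c_j(\bar\Psi)$. By algebraic independence, $G[p|_V]$ is a nonzero polynomial.

Apply Lemma 4 to the map that sends $u$ to the coefficient vector of the polynomial $(v,\lambda)\mapsto p(v+\lambda u)$ on $V\times\mathbb R$. The resulting coefficient vectors are bounded. Along a subsequence, therefore, $p(v+\lambda w_\ell)$ and $p(v+\lambda w'_\ell)$ converge coefficientwise to the same polynomial $\Psi_\lambda(v)$.

Since $\Psi_0=p|_V$, the polynomial $G[\Psi_\lambda](v)$ in $(v,\lambda)$ is nonzero, so it cannot vanish on a nonempty open set. Choose $\lambda$ and $v_*\in V$ with
$$1-\eta/4<\lambda<1,\qquad\|v_*\|_\infty<(1-\lambda)\min(1,M-1),\qquad G[\Psi_\lambda](v_*)\ne0 .$$
Put $y_*=\bar\Psi_\lambda(v_*)$. The implicit function theorem, with the coefficients as parameters, gives $v_\ell,v'_\ell\to v_*$ in $V$ such that
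$$\bar p(v_\ell+\lambda w_\ell)=y_*=\bar p(v'_\ell+\lambda w'_\ell).$$
For $j>\tau$, the numbers $p_j(v_\ell+\lambda w_\ell)$ and $p_j(v'_\ell+\lambda w'_\ell)$ have the same limit. By (7), they are roots of $P_j(y_*,\cdot)$. This polynomial has finitely many roots, since $c_j(y_*)\ne0$. The two numbers are therefore eventually equal.

For large $\ell$ in the subsequence, set
$$\rho=1+v_\ell+\lambda w_\ell=\lambda(1+w_\ell)+(1-\lambda)\Big(1+\frac{v_\ell}{1-\lambda}\Big),$$
and define $\rho'$ in the same way. Both are convex combinations of members of $\mathcal R_M$, and $\Phi(\rho)=\Phi(\rho')$. Their $L^1$ distances from $1+w_\ell$ and $1+w'_\ell$ are at most $2(1-\lambda)<\eta/2$. $\square$

For a measure $D$ on $\mathcal R_M$, define
$$\operatorname{err}_k(D)=\inf_{s,\ \Phi\in\mathcal D_k^s,\ g}\ \sup_{r\in\mathcal R_M}\big|g(\Phi(r))-D(r)\big|,$$
where $g$ ranges over all functions $\mathbb R^s\to\mathbb R$. In particular, $\operatorname{err}_k(D)$ is a lower bound on the worst-case limiting error of any fixed continuous function of finitely many convergent statistics of degree at most $k$.

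**Corollary 6.** *If $D$ is kernel-free and $L^1$-continuous on $\mathcal R_M$, then*
$$\operatorname{err}_k(D)=\tfrac12\sup\big\{|D(r)-D(r')|:\ r,r'\in\mathcal R_M,\ t_k(r)=t_k(r')\big\},$$
*and the choice $\Phi=t_k$ is optimal. Thus $D$ is a function of finitely many members of $\mathcal D_k$ if and only if it is a function of $t_k$.*

*Proof.* For the lower bound, apply Theorem 5 to constant sequences and let $\eta\to0$. For the upper bound, use Theorem 3 and let $g$ be the midrange of $D$ on each level set of $t_k$. $\square$

For $k=2$, this is an optimality property of the measure of [10]. Adding finitely many HSIC values, distance correlations, rank correlations or other members of $\mathcal D_2$ to $\chi^2$ does not reduce the worst-case error for any such $D$.

### 2.5 Mutual information

For $\varphi$ continuous on $[0,M]$, let $I_\varphi(r)=\iint\varphi(r)$. This measure is kernel-free and uniformly $L^1$-continuous on $\mathcal R_M$. The mutual information $MI$ corresponds to $\varphi(x)=x\log x$.

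**Theorem 7.** *For every such $\varphi$ and every $k\ge1$,*
$$\operatorname{err}_k(I_\varphi)=\tfrac12\sup\big\{E\varphi(U)-E\varphi(U')\big\}, \tag{8}$$
*where $U,U'$ range over the $[0,M]$-valued variables with mean one and equal moments up to order $k$. This error is approached by single members of $\mathcal D_k$.*

*Proof.* Let $U,U'$ be such a pair. Shrinking both slightly towards one preserves the moment conditions, so we may assume that they take values in a compact subinterval of $(0,M)$.

Let $v$ be a step function on the $N\times N$ grid whose cell values are independent copies of $U-1$, and put $r_N=1+\Pi v$. Hoeffding's inequality gives $\|v-\Pi v\|_\infty\to0$ in probability. So $r_N\in\mathcal R_M$ with probability tending to one, and $I_\varphi(r_N)\to E\varphi(U)$.

The quantity $t(F,1+v)$ is an average over assignments of grid indices to the vertices of $F$. Only a fraction $O(1/N)$ of assignments repeat an index, and only a fraction $O(1/N)$ of pairs of assignments share one. Hence, in probability,
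$$t(F,r_N)\to\prod_{i,j}E(U-1)^{m_{ij}},$$
where $m_{ij}$ is the multiplicity of the edge $(i,j)$. For $|E(F)|\le k$, the same construction with $U'$ has the same limit. Choosing suitable realizations and applying Theorem 5 proves the lower bound.

For the upper bound, let $q$ range over polynomials of degree at most $k$. The pairs of mean-one laws on $[0,M]$ form a weakly compact convex set. The minimax theorem over this set shows that
$$\inf_q\sup_{U,U'}\big\{E(\varphi-q)(U)-E(\varphi-q)(U')\big\}$$
equals the supremum in (8), since the infimum over $q$ is $-\infty$ unless the moments agree. For each $q$, the inner supremum bounds the oscillation of $I_\varphi-I_q$ on $\mathcal R_M$. Adjusting the constant term of $q$ makes the error half of this oscillation. Finally, $I_q$ is affine in $t_k$, so it belongs to $\mathcal D_k$. $\square$

**Theorem 8.** *For all $M\ge2$ and $k\ge1$,*
$$\frac1{96}\log\Big(1+\frac M{k^2}\Big)\le\operatorname{err}_k(MI)\le\log\Big(1+\frac M{k^2}\Big).$$

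*Proof.* Put $\kappa=M/k^2$.

*Upper bound.* The Fejér polynomial $K$, defined by $K(\sin^2\vartheta)=\sin^2(k\vartheta)/(k^2\sin^2\vartheta)$, has degree $k-1$ and $K(0)=1$. On $(0,1]$ it satisfies
$$0\le K(w)\le\min\{1,1/(k^2w)\}\le2/(1+k^2w).$$
Therefore
$$q(x)=x\log M-x\int_{x/M}^1\frac{1-K(w)}w\,dw$$
is a polynomial of degree at most $k$, and for $0<x\le M$,
$$0\le q(x)-x\log x=x\int_{x/M}^1\frac{K(w)}w\,dw\le2x\log(1+\kappa/x).$$
The last function is concave, so Jensen's inequality gives $0\le I_q-MI\le2\log(1+\kappa)$. The measure $I_q-\log(1+\kappa)$ attains the stated bound.

*Lower bound.* Put $A=2+\kappa$ and $\alpha=\kappa/(4A)$. Suppose that a polynomial $Q$ of degree at most $k-1$ approximates $\log$ within $\varepsilon$ on $[\alpha,M]$. The polynomial $\log A-Q(x)+Q(x/A)$ is then bounded in absolute value by $2\varepsilon$ on $[M/(4k^2),M]$, and it equals $\log A$ at zero. The extremal growth property of Chebyshev polynomials gives
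$$\log A\le2\varepsilon\cosh\Big(2(k-1)\operatorname{artanh}\frac1{2k}\Big)\le2\varepsilon\cosh1\le4\varepsilon .$$
By Hahn–Banach duality, there are probabilities $\nu,\nu'$ on $[\alpha,M]$ with equal moments up to order $k-1$ and
$$\int\log x\,d(\nu-\nu')\ge\tfrac12\log A .$$

We now change measure as in [19]. Let $\mu=\frac\alpha2\nu+(1-\frac\alpha2)\delta_M$, so that $\int x^{-1}d\mu\le\frac12+\frac1M\le1$. Let $U$ have law $x^{-1}\mu(dx)$, with the remaining mass placed at zero. Define $U'$ from $\nu'$ in the same way. Then $EU^j=\int x^{j-1}d\mu$ for $j\ge1$, and $E[U\log U]=\int\log x\,d\mu$. The pair $U,U'$ is thus admissible in (8), and
$$\operatorname{err}_k(MI)\ge\frac{\alpha\log A}8=\frac{\kappa\log(2+\kappa)}{32(2+\kappa)}\ge\frac{\log(1+\kappa)}{96}.$$
The last step uses $\kappa/(2+\kappa)\ge1/3$ when $\kappa\ge1$, and $\log(2+\kappa)/(2+\kappa)\ge1/3$ when $\kappa\le1$. $\square$

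No finite list of limits of bounded degree therefore determines the mutual information on $\mathcal R_M$, for $M\ge2$. To reach a small worst-case error $\varepsilon$, degree of order $\sqrt{M/\varepsilon}$ is necessary and sufficient.

## 3 Examples

We apply the results to some particular measures, and then examine the assumptions.

**Trace statistics.** Take $M=4$ and $k=2$. Let $U$ be uniform on $\{0,2\}$. Let $U'$ equal $2/3$ with probability $9/10$ and $4$ otherwise. Both have mean one and second moment two, while
$$E[U\log U]=0.693\ldots,\qquad E[U'\log U']=0.311\ldots$$
Hence, for any finite list of members of $\mathcal D_2$, there are two laws in $\mathcal R_4$ on which every listed measure agrees exactly, although their mutual informations differ by more than $0.38$.

**Spectral measures.** Let $\gamma_1\ge\gamma_2\ge\cdots$ be the singular values of the integral operator with kernel $r-1$. The unregularized population forms of the kernel canonical correlation and the kernel generalized variance [2] are $\gamma_1$ and $-\frac12\sum_i\log(1-\gamma_i^2)$. Both are kernel-free. Both are also $L^1$-continuous on $\mathcal R_M$, where $\gamma_1\le1-\operatorname{ess\,inf}r<1$. We show that neither is a function of finitely many members of $\mathcal D_k$, for any $k$.

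Take $m>k$. Consider two bipartite graphs with $2m$ vertices on each side: one cycle of length $4m$, and two cycles of length $2m$. Represent the law of a uniform edge of each graph by a step function. Mix it, with a small weight $\lambda$, with the uniform density, so that the result lies in $\mathcal R_M$.

Every homomorphism from a connected multigraph with at most $k$ edges into either graph lifts to the infinite path. The homomorphism counts are therefore equal, and the two laws have the same $t_k$. However, $\gamma_1=\lambda\cos(\pi/(2m))$ for the first law and $\gamma_1=\lambda$ for the second. Counting closed walks shows that $\sum_i\gamma_i^{2j}$ is at least as large for the second law for every $j$, and strictly larger for $j=m$. So the generalized variances differ as well, and Corollary 6 applies to both measures.

**Conditional dependence.** Suppose a statistic has degree at most $k$ in the pairing of $Y$ with the extended variable $\ddot X=(X,Z)$. An example of degree two is the singly extended statistic $\mathrm{Tr}[R_Y(I-R_Z)R_{\ddot X}(I-R_Z)]$ arising from [10]. Let $Z$ have any fixed law and be independent of $(X,Y)$. Its sample can then be generated from the seed and assigned according to the ranks of the $X_i$, so the statistic has the form (1). The conditional mutual information of these laws equals $MI$. The lower bound of Theorem 8 therefore holds for conditional mutual information, for statistics of this kind that converge under these laws. This argument does not cover the version in which both $X$ and $Y$ are extended by $Z$.

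**Role of the assumptions.** The list in Theorem 5 must be finite, because the probabilities of all dyadic rectangles belong to $\mathcal D_1$ and determine $r$. Theorem 2 also needs some restriction on the laws. Let $Y=X$ with probability $\lambda$, and let $Y$ be independent of $X$ otherwise. The proportion of values shared by the two marginal samples converges to $\lambda$. On this singular family, every continuous function of $\lambda$ is the limit of a statistic that ignores the pairing.

## 4 Concluding remarks

On laws with density ratio bounded above and below, the kernel-free limit found in [10] is the only one that a trace statistic can have, up to an affine map. Finite combinations of convergent trace statistics yield no $L^1$-continuous kernel-free measure other than functions of it. This answers negatively the question of [10] on mutual information for statistics of that form, and Theorem 8 quantifies the answer at every fixed degree. The results do not exclude kernel estimators whose degree or number of components grows with $n$, or whose kernels are learned from the paired observations. They also concern limiting values only. How the degree must grow with $n$ to attain a given finite-sample rate is left open.
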